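# A SHORT CONVERGENCE PROOF FOR THE STEREOLOGICAL GENERATION OF UNIFORM POINTS OVER AN OPEN SET OF FINITE VOLUME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeated sampling along random lines produces asymptotically uniform points over any nonempty open subset of $\mathbb R^d$ with finite volume, from every starting point. For a bounded domain the rate is geometric. Both known facts are derived here from one inequality with a free parameter. Letting the parameter tend to zero gives convergence, and fixing it gives the rate. No ergodic theorem, coupling or truncation is used.

Keywords: Fatou's lemma, hit-and-run, Markov chain, uniform generation.

## INTRODUCTION

The purpose of this note is to give a short and complete proof of the theorem of Lantuéjoul (1996). It states that a point repeatedly resampled along uniformly oriented lines becomes uniform over any open set of finite volume. It also bounds the error after $n$ steps by $(1-\delta)^n$ when the transition density is at least $\delta$ times the uniform density.

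Sampling along lines goes back to Turčin (1971). The version with uniform directions, now called hit-and-run, appears in Boneh and Golan (1979). Its convergence on bounded domains was studied by Smith (1984) and by Bélisle et al. (1993). A bounded domain can be handled by Doeblin's classical argument (see Doob, 1953). The difficulty lies in unbounded domains, where that argument is unavailable and Lantuéjoul appeals to the general ergodic theory of Markov chains. That appeal is replaced below by a few lines of integration.

We first recall the algorithm and compute its transition density. Convergence is proved next, and then the rate. A comparison with earlier proofs is left to the discussion.

## THE ALGORITHM

Throughout, $D_0\subset\mathbb R^d$ is a nonempty open set of finite volume $|D_0|$, the letter $D$ denotes a Borel subset of $D_0$, and $p(D)=|D|/|D_0|$. Starting from any $X_0\in D_0$, the point $X_{n+1}$ is obtained from $X_n$ in two steps:

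i) draw a direction $\theta$ from the uniform probability $\sigma$ on the unit sphere $S$;

ii) draw $X_{n+1}$ uniformly from $D_0\cap(X_n+\mathbb R\theta)$.

A section may have infinite length, so step ii) needs a justification. Fix $x\in D_0$ and let $\omega_d$ be the volume of the unit ball. For any Borel function $g\ge0$, polar coordinates give

$$\int_{\mathbb R^d}g(y)\,dy=\frac{d\omega_d}{2}\int_S\int_{\mathbb R}g(x+t\theta)\,|t|^{d-1}\,dt\,\sigma(d\theta).\tag{1}$$

For $y\ne x$, write $l(x,y)$ for the length of the section of $D_0$ by the line joining $x$ and $y$. It is a Borel function by Tonelli's theorem, and it is positive because $D_0$ is open. Moreover

$$l(x,x+\theta)\le 2+\int_{\mathbb R}1_{D_0}(x+t\theta)\,|t|^{d-1}\,dt,$$

and the right side is $\sigma$-integrable by (1). Hence, through every $x\in D_0$, almost every line has a section of finite positive length, and the algorithm is well defined.

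By (1) again, the probability of moving from $x$ into $D$ is

$$P(x,D)=\int_S\int_{\mathbb R}\frac{1_D(x+t\theta)}{l(x,x+\theta)}\,dt\,\sigma(d\theta)=\int_D k(x,y)\,p(dy),$$

where

$$k(x,y)=\frac{2|D_0|}{d\omega_d\;l(x,y)\,|x-y|^{d-1}},\tag{2}$$

with $k(x,y)=0$ if $x=y$ or $l(x,y)=\infty$. In Lantuéjoul's notation, $k=|D_0|f$. The function $k$ is symmetric, and the lines through $x$ with an infinite section cover a null set. Therefore, for every $x\in D_0$,

$$\int k(x,y)\,p(dy)=\int k(y,x)\,p(dy)=1,\qquad k(x,y)>0\ \text{ for almost every }y.\tag{3}$$

Here and below, unmarked integrals are over $D_0$.

## PROOF OF CONVERGENCE

Let $P^n(x,D)$ be the probability that $X_n\in D$ when $X_0=x$, and put

$$h_n(x,D)=P^n(x,D)-p(D),\qquad u_n(x)=\sup_D|h_n(x,D)|.$$

Then $0\le u_n\le1$. The function $u_n$ is measurable, since the supremum may be restricted to a countable algebra generating the Borel sets. The first part of the theorem, in its total variation form, is the following.

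*The distribution $p$ is the only invariant distribution of the chain, and*

$$\lim_{n\to\infty}u_n(x)=0\qquad\text{for every }x\in D_0.\tag{4}$$

By (3) and Tonelli's theorem, $\int P(x,D)\,p(dx)=p(D)$. Thus $p$ is invariant, and $\int h_n(y,D)\,p(dy)=0$ for all $n$. Conditioning on the first step gives $h_{n+1}(x,D)=\int k(x,y)\,h_n(y,D)\,p(dy)$. As $h_n(\cdot,D)$ has mean zero, any constant $\varepsilon>0$ can be subtracted from $k$ without changing this integral. Consequently

$$u_{n+1}(x)\le\int|k(x,y)-\varepsilon|\,u_n(y)\,p(dy).\tag{5}$$

Let $u=\limsup_n u_n$. The integrand in (5) is dominated by the integrable function $k(x,\cdot)+\varepsilon$, so Fatou's lemma yields

$$u(x)\le\int|k(x,y)-\varepsilon|\,u(y)\,p(dy)\qquad\text{for every }x\in D_0.\tag{6}$$

Integrate (6) with respect to $p(dx)$, using (3) and $|k-\varepsilon|=k+\varepsilon-2\min(k,\varepsilon)$. With $m=\int u\,dp$, the result is

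$$m\le m+\varepsilon m-2\iint\min\big(k(x,y),\varepsilon\big)\,u(y)\,p(dx)\,p(dy),$$

that is,

$$2\iint\min\Big(\frac{k(x,y)}{\varepsilon},1\Big)\,u(y)\,p(dx)\,p(dy)\le m.\tag{7}$$

Since $k>0$ almost everywhere, the minimum in (7) increases to $1$ almost everywhere as $\varepsilon\downarrow0$. Monotone convergence gives $2m\le m$, so $u=0$ almost everywhere. The right side of (6) then vanishes for every $x$, which proves (4).

Finally, any invariant distribution $q$ satisfies $|q(D)-p(D)|\le\int u_n\,dq$. This tends to $0$ by (4) and bounded convergence, so $q=p$. ∎

## RATE OF CONVERGENCE

The second part of the theorem reads as follows.

*If $k(x,y)\ge\delta>0$ for all distinct $x,y\in D_0$, then for all $n$, $x$ and $D$,*

$$|P^n(x,D)-p(D)|\le(1-\delta)^n.\tag{8}$$

*The hypothesis holds whenever $D_0$ is bounded.*

Take $\varepsilon=\delta$ in (5). Since $\int|k(x,y)-\delta|\,p(dy)=1-\delta$, we get $\sup u_{n+1}\le(1-\delta)\sup u_n$, and (8) follows from $u_0\le1$. If $D_0$ has finite diameter $R$, then $l(x,y)\le R$ and $|x-y|\le R$. By (2), one may then take $\delta=2|D_0|/(d\omega_dR^d)$. ∎

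The theorem is now proved. Three remarks indicate the scope of (8).

i) For $d=1$ one has $k=1$ off the diagonal, so $\delta=1$ is allowed and $X_1$ is already uniform. For $d\ge2$ one must have $\delta<1$. Indeed, $k(x,y)\to\infty$ as $y\to x$ along any line with a finite section. By (1), $k(x,\cdot)>\delta$ on a set of positive volume, while its integral is $1$.

ii) For $d\ge2$ the hypothesis fails on every unbounded domain. If $D_0$ contains the ball of centre $x$ and radius $r$, then $l(x,y)\ge2r$, and $k(x,y)\to0$ as $|y|\to\infty$.

iii) On an unbounded domain, (4) need not be uniform in $x$. Take for $D_0$ the union of the open discs $B_j\subset\mathbb R^2$ of centre $(4^j,0)$ and radius $2^{-j}$, $j\ge1$. A random line through $x$ meets a disc of radius $r$, centred at distance $\rho\ge r$, with probability $(2/\pi)\arcsin(r/\rho)\le r/\rho$. From $x\in B_j$ the other centres are at distance at least $4^j/2$, so the chain leaves $B_j$ in one step with probability at most $2\cdot4^{-j}$. As $p(B_j)=3\cdot4^{-j}$, we have $u_n\ge1-(2n+3)4^{-j}$ on $B_j$. Hence $\sup u_n=1$ for every $n$, and (4) cannot be obtained by applying Doeblin's argument to a power of $P$.

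## DISCUSSION

Two ingredients of the proof are old. Removing a constant from the transition density is Doeblin's device. The derivation of (8) is his argument, and no novelty is claimed for it or for formula (2). Showing that a limiting total variation distance is subharmonic, which is (6) with $\varepsilon=0$, is familiar from proofs of the zero-two law of Ornstein and Sucheston (1970).

The step that I have not found elsewhere is to keep in (6) a constant $\varepsilon$ that is *not* a lower bound for $k$, and to let it tend to zero after $n$ has tended to infinity. The subtraction gains $\varepsilon m$, whereas the region where $k<\varepsilon$ costs only $o(\varepsilon)$.

Once (3) is known, (4) also follows from several general theorems, whose proofs require more.

i) The standard treatment passes through the existence of small sets, a recurrence argument and a coupling (Roberts and Rosenthal, 2004). For chains with a density, Asmussen and Glynn (2011) shorten the recurrence step by means of the ergodic theorem.

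ii) Kulik and Scheutzow (2014) prove Doob's convergence theorem with a measurable maximal coupling. Their recurrence lemma uses martingale convergence and Birkhoff's theorem.

iii) The closest work, and the most elementary earlier proof known to me, is that of Forré (2026, Theorem B and Section 1.3), which also extends Doeblin's argument. He constructs a common minorant for the images of two laws dominated by a multiple of $p$. Arguing by contradiction, he turns it into a contraction by renormalizing the positive and negative parts of their difference. He then reaches arbitrary initial laws by truncating densities.

These authors cover wider classes of chains. For the present theorem, (5)–(7) replace all of their constructions. No minorant has to be found, no signed measure is decomposed, and no initial law is approximated. The same inequality (5) also supplies the rate.

Geometry enters the proof of (4) only through (3). The argument therefore applies unchanged to any jointly measurable transition density satisfying (3) on a countably generated probability space, whether or not that density is symmetric.
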